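# Reverse 2-Median Problem on Trees: Faster Algorithms and a Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reverse 2-median problem on trees and the reverse 1-median problem on cacti with one cycle. For positive vertex weights, Burkard, Gassner and Hatzl solved both problems in $\mathcal O(n\log n)$ time for unit costs and in $\mathcal O(n^2)$ time for arbitrary linear costs. We give a randomized exact algorithm with expected running time $\mathcal O(n^{4/3}\log^{\mathcal O(1)}n)$ for arbitrary linear costs and weights of arbitrary sign. If the edges between the two facilities (or on the cycle) have equal costs, deterministic $\mathcal O(n\log n)$ time suffices, again for weights of arbitrary sign. This bound is optimal for algebraic computation trees, even on paths with unit costs and positive weights. For unit costs, nonnegative weights and integral data we obtain $\mathcal O(n\log\log n)$ time on a word RAM, and linear time if the data are polynomially bounded.

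**Keywords:** Reverse optimization, facility location, median problems, range searching, lower bounds.

## 1 Introduction

Once facilities have been built, it is often easier to improve the roads leading to them than to move them. In a reverse median problem the facilities are fixed, and a budget is spent on shortening edges so as to minimize the weighted sum of the distances from the vertices to their nearest facilities. We consider two facilities on a tree and one facility on a cactus with one cycle.

Berman, Ingco and Odoni [2] treated one facility on a tree. Burkard, Gassner and Hatzl [4] proved strong $\mathcal{NP}$-hardness for one facility on general graphs and gave a linear time algorithm for cycles. Wang and Bai [17] studied two facilities on a cycle. Models in which the facilities are chosen together with the edge reductions have been approached by integer programming [8] and by metaheuristics [16].

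The closest earlier work is that of Burkard, Gassner and Hatzl [5]. They reduce both of our problems to a problem on a path with $n$ vertices. For positive weights they solve it in $\mathcal O(n\log n)$ time under unit costs (their Theorem 4.5) and in $\mathcal O(n^2)$ time under arbitrary linear costs. We know of no later improvement of these bounds. They name other cost functions and negative weights as open directions. Negative weights represent vertices that prefer a facility to be far away; see [3] for the classical 2-median problem with such weights.

Call the path between the two facilities, or the cycle, the *main path*. We prove the following results for both problems.

- For unit costs, nonnegative weights and integral data, $\mathcal O(n\log\log n)$ time suffices on a word RAM. The time is $\mathcal O(n)$ for polynomially bounded data (Theorem 4.4).
- For weights of arbitrary sign, $\mathcal O(n\log n)$ time suffices if the edges of the main path have equal costs. The other costs are arbitrary (Theorem 5.2).
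- For weights of arbitrary sign and arbitrary linear costs, the problems are solvable in expected time $\mathcal O(n^{4/3}\log^{\mathcal O(1)}n)$ (Theorem 6.4).
- In the algebraic computation tree model, $\Omega(n\log n)$ steps are necessary even for unit costs and positive weights (Theorem 7.1).

From [5] we take the reduction to the main path, the notion of a critical edge and the use of one knapsack problem per edge. Our algorithms also use known searching techniques, which are credited where they occur.

Section 2 states the problems and brings them into a common form. Section 3 reduces this form to a family of linear programs. The three algorithms are developed in Sections 4, 5 and 6, and the lower bound in Section 7.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected graph with $n$ vertices and vertex weights $w_v\in\mathbb R$. Each edge has a length $l_e\ge0$, a bound $0\le u_e\le l_e$ and a cost coefficient $c_e>0$. We are also given a budget $B>0$ and facilities $v',v''\in V$. Write $\bar l=l-x$, and let $d^{\bar l}$ be the distance with respect to $\bar l$. The reverse 2-median problem is

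$$
\begin{aligned}
\min\quad &F(x)=\sum_{v\in V}w_v\min\{d^{\bar l}(v,v'),\,d^{\bar l}(v,v'')\}\\
\text{s.t.}\quad&\sum_{e\in E}c_ex_e\le B,\qquad 0\le x_e\le u_e\quad(e\in E).
\end{aligned}\tag{1}
$$

Every vertex is served by its nearest facility, whatever the sign of its weight. The case $v'=v''$ is the reverse 1-median problem, and *unit costs* means $c_e=1$ for all $e$. Unless a word RAM is specified, running times count arithmetic operations and comparisons on real numbers. We write $y^+=\max\{y,0\}$.

Convex piecewise linear cost functions with value $0$ at $0$ and positive slopes reduce to (1). Subdivide an edge by vertices of weight zero into one edge per linear piece, with the width of the piece as bound and its slope as cost coefficient. By convexity, the cheapest way to achieve a given total reduction costs exactly what the original function prescribes. In this case $n$ also counts the pieces.

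The following two transformations are those of [5], with the sorting step omitted.

### 2.1 Reverse 2-Median Problem on Trees

Let $G$ be a tree and $v'\ne v''$. The main path is $v'=v_1,\dots,v_{r+1}=v''$, and we denote its edge $(v_i,v_{i+1})$ by $i$. The remaining edges are called *outer* and form the set $Q$.

Let $\omega_j$ be the weight of the component containing $v_j$ after the edges $1,\dots,r$ have been deleted. For $e\in Q$, let $W_e$ be the weight of the component of $G-e$ that contains no facility. Each vertex first travels to the main path and then to the nearer end of it. Therefore

$$
F(x)=\sum_{e\in Q}W_e\bar l_e+\sum_{j=1}^{r+1}\omega_j\min\Big\{\sum_{i<j}\bar l_i,\ \sum_{i\ge j}\bar l_i\Big\}.\tag{2}
$$

### 2.2 Reverse 1-Median Problem on Cacti with One Cycle

Let $G$ contain exactly one cycle. Write it as $v_1,\dots,v_r,v_{r+1}=v_1$, where $v_1$ is the vertex at which the path from $v'$ first meets the cycle. Define $Q$, $W_e$ and $\omega_2,\dots,\omega_r$ as above, and put $\omega_1=\omega_{r+1}=0$.

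A shortest path from a vertex to $v'$ uses exactly the outer edges that separate the two. If the vertex is attached to the cycle at $v_j\neq v_1$, the path also uses the shorter arc from $v_j$ to $v_1$. Thus (2) holds again.

In both cases the coefficients of (2) are computed in $\mathcal O(n)$ time. From now on, "the problem" means minimizing (2) under the constraints of (1), and $F^*$ is its optimal value.

## 3 Structural investigations

**Definition 3.1** (cf. [5]). An index $k\in\{1,\dots,r\}$ is *critical* for $x$ if
$$\Big|\sum_{i<k}\bar l_i-\sum_{i>k}\bar l_i\Big|\le\bar l_k .$$

This says that edge $k$ contains the midpoint of the main path. Hence every feasible $x$ has a critical index.

Put $S_i=\omega_1+\dots+\omega_i$ and
$$
W_i^k=\begin{cases}S_k-S_i&i\le k,\\ S_i-S_k&i>k,\end{cases}
\qquad W_e^k=W_e\quad(e\in Q).
$$
The cost of sending $v_1,\dots,v_k$ to the left end of the main path and its other vertices to the right end is
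$$F_k(x)=K_k-\sum_{e\in E}W_e^kx_e,\qquad\text{where } K_k=\sum_{e\in E}W_e^kl_e .$$
If $k$ is critical for $x$, then $F(x)=F_k(x)$. Let $D_k=\sum_{i<k}l_i-\sum_{i>k}l_i$. All $K_k$ and $D_k$ are obtained from prefix sums in $\mathcal O(n)$ time.

Consider the linear program $LP(k)$:
$$
\begin{aligned}
\max\quad&\sum_{e\in E}W_e^kx_e\\
\text{s.t.}\quad&\sum_{e\in E}c_ex_e\le B,\qquad 0\le x\le u,\qquad x_k=0,\\
&D_k-l_k\le\sum_{i<k}x_i-\sum_{i>k}x_i\le D_k+l_k .
\end{aligned}\tag{3}
$$
We call the last line the *balance constraint*. Let $g_k$ be the optimal value, with $g_k=-\infty$ if $LP(k)$ is infeasible. Dropping the balance constraint gives a continuous knapsack problem $KP(k)$, whose optimal value we denote by $\hat g_k$.

**Lemma 3.2.** *We have $F^*=\min_k(K_k-g_k)$. If $k$ attains this minimum, every optimal solution of $LP(k)$ solves the problem. For nonnegative weights the same holds with $\hat g_k$ and $KP(k)$ in place of $g_k$ and $LP(k)$.*

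*Proof.* If $x$ is feasible for $LP(k)$, then $k$ is critical for $x$, so $F(x)=F_k(x)$. This gives $F^*\le K_k-g_k$ for all $k$.

Conversely, let $x^*$ be optimal and let $k$ be critical for $x^*$. Reset $x_k^*$ to zero. The index $k$ stays critical, so the new vector is feasible for $LP(k)$. The value of $F_k$ does not change, because $W_k^k=0$. Hence $K_k-g_k\le F^*$.

For nonnegative weights, $F(x)\le F_k(x)$ holds for all feasible $x$ and all $k$. Thus $F^*\le K_k-\hat g_k\le K_k-g_k$, and the last claim follows. □

With negative weights the inequality $F\le F_k$ may fail, which is why the balance constraint is needed. The greedy rule for continuous knapsack problems gives the next statement.

**Observation 3.3.** *Assume unit costs. Let*
$$M_k(\lambda)=\sum_{e:\,W_e^k>\lambda}u_e,\qquad\lambda_k=\min\{\lambda\ge0:M_k(\lambda)\le B\}.$$
*An optimal solution of $KP(k)$ fully reduces all edges with $W_e^k>\lambda_k$. If $\lambda_k>0$, it spends the rest of the budget on edges with $W_e^k=\lambda_k$. Its value is*
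$$\hat g_k=\lambda_kB+\sum_{e\in E}u_e(W_e^k-\lambda_k)^+.\tag{4}$$

For general costs we use the convex function
$$
\begin{aligned}
\Phi_k(t,\lambda)={}&B\lambda^++(S_k-t)D_k+l_k|S_k-t|+\sum_{e\in Q}u_e(W_e-c_e\lambda)^+\\
&+\sum_{i<k}u_i(t-S_i-c_i\lambda)^++\sum_{i>k}u_i(S_i-t-c_i\lambda)^+ .
\end{aligned}\tag{5}
$$

**Lemma 3.4.** *If $LP(k)$ is feasible, then $\Phi_k$ attains its minimum over $\mathbb R^2$, and this minimum equals $g_k$.*

*Proof.* Introduce variables $\zeta\in[0,B]$ and $\xi\in[D_k-l_k,D_k+l_k]$. Write the budget and balance constraints as
$$\zeta-\sum_ec_ex_e=0,\qquad\xi-\sum_{i<k}x_i+\sum_{i>k}x_i=0.$$
Add these equations to the objective with multipliers $\lambda$ and $S_k-t$. Maximizing over the bounds on $x$, $\zeta$ and $\xi$ gives (5). The claim follows from linear programming duality. □

## 4 An $\mathcal O(n\log\log n)$ Algorithm for Integral Data

In this section the costs are unit and the weights are nonnegative. Then $S_1\le\dots\le S_r$ and $W_i^k=|S_k-S_i|$.

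The algorithm of [5] passes from $k$ to $k+1$, and its binary searches depend on the outcomes of earlier ones. We compute all $\lambda_k$ together, so that the searches form a few batches which can be answered by sorting. Define
$$a_k=|\{i:S_i<S_k-\lambda_k\}|,\qquad b_k=|\{i:S_i\le S_k+\lambda_k\}|.$$
Clearly $a_k<k\le b_k$. The following lemma is a counterpart of Lemma 4.4 in [5].

**Lemma 4.1.** *The sequences $(a_k)$ and $(b_k)$ are nondecreasing.*

*Proof.* Let $\delta=S_{k+1}-S_k$. Since $|W_e^{k+1}-W_e^k|\le\delta$ for all $e$, we have $M_{k+1}(\lambda_k+\delta)\le M_k(\lambda_k)\le B$. Thus $\lambda_{k+1}\le\lambda_k+\delta$, and symmetrically $\lambda_k\le\lambda_{k+1}+\delta$. So both $S_k-\lambda_k$ and $S_k+\lambda_k$ are nondecreasing in $k$. □

Sort the outer edges so that $W_{(1)}\ge\dots\ge W_{(q)}$, and put $W_{(q+1)}=0$. Let $C_j$ be the sum of the bounds of the first $j$ outer edges, with $C_0=0$. Compute also the prefix sums of $u_eW_e$ in this order, and those of $u_i$ and $u_iS_i$ along the main path.

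A *rank query* asks how many entries of one of the sorted arrays $(S_i)$, $(W_{(j)})$, $(C_j)$ are smaller than a given number, and how many are equal to it. The inequality $\lambda>\lambda_k$ is false for $\lambda\le0$. For $\lambda>0$ it is equivalent to
$$\sum_{e:\,W_e^k\ge\lambda}u_e\le B.$$
This can be decided in constant time after rank queries for $S_k-\lambda$, $S_k+\lambda$ and $\lambda$. The same three queries with $\lambda=\lambda_k$ suffice to evaluate (4). Moreover,
$$a_k\ge i\iff S_k-S_i>\lambda_k,\qquad b_k\ge i\iff S_i-S_k\le\lambda_k .$$
Each such *test* therefore needs at most three rank queries. We arrange the tests from coarse to fine, in the spirit of sorted matrix searching [10].

**Lemma 4.2.** *Let $J$ be minimal with $2^J>r$. The sequence $(a_k)$ can be determined in rounds $j=J-1,\dots,0$, where round $j$ makes at most $3r/2^j$ tests, all known at the start of the round. The remaining work is $\mathcal O(r)$. The same holds for $(b_k)$.*

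*Proof.* Put $a_0=0$, and $a_k=r$ for $k>r$. Let $d=2^j$. In round $j$ we compute $\lfloor a_k/d\rfloor$ for all multiples $k$ of $d$. The corresponding values for $2d$ are known from the previous round, or trivially in the first round.

Let $1\le k\le r$ be a multiple of $d$. Let $k^-\le k\le k^+$ be the nearest multiples of $2d$, so that $k^-=k^+=k$ if $2d$ divides $k$. By Lemma 4.1,
$$2\lfloor a_{k^-}/(2d)\rfloor\le\lfloor a_k/d\rfloor\le2\lfloor a_{k^+}/(2d)\rfloor+1 .$$
We test $a_k\ge sd$ for all integers $s$ in this range with $1\le sd\le r$. The open intervals $(k^-,k^+)$ are disjoint for different $k$. Hence the sizes of the ranges telescope to at most $2\cdot r/(2d)+2\cdot r/d=3r/d$. □

**Lemma 4.3.** *Let*
$$y_k=B-\sum_{i\le a_k}u_i-\sum_{i>b_k}u_i,\qquad\theta_k=\max\{S_k-S_{a_k+1},\,S_{b_k}-S_k\}.$$
*Then $y_k\ge0$. If $j$ is maximal with $C_j\le y_k$, then $\lambda_k=\max\{\theta_k,W_{(j+1)}\}$.*

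*Proof.* By definition, $0\le\theta_k\le\lambda_k$. For $\theta_k\le\lambda\le\lambda_k$, the edges of the main path with $W_i^k>\lambda$ are exactly those with $i\le a_k$ or $i>b_k$. For such $\lambda$, therefore,
$$M_k(\lambda)\le B\iff\sum_{e\in Q:\,W_e>\lambda}u_e\le y_k .$$
Taking $\lambda=\lambda_k$ shows that $y_k\ge0$. For $\lambda\geq 0$, the right-hand inequality holds if and only if $\lambda\ge W_{(j+1)}$. Thus $\lambda'=\max\{\theta_k,W_{(j+1)}\}$ lies in $[\theta_k,\lambda_k]$ and satisfies $M_k(\lambda')\le B$. The minimality of $\lambda_k$ gives $\lambda'=\lambda_k$. □

**Algorithm 1** (unit costs, nonnegative weights)

1. Sort the outer edges and compute the prefix sums.
2. Determine all $a_k$ and $b_k$ by Lemma 4.2, answering the rank queries of each round as a batch.
3. Determine all $\lambda_k$ by Lemma 4.3, and then all $\hat g_k$ by (4), using one batch each.
4. Choose $k$ minimizing $K_k-\hat g_k$, and output the solution described in Observation 3.3.

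To answer a batch of $m$ queries in one array, we sort the queries and locate them one after another. Each is found by doubling search from the position of the previous one. By the concavity of the logarithm, this takes $\mathcal O(m\log(2+n/m))$ time after sorting. Summed over all rounds, the searching time is $\mathcal O\big(\sum_j(j+1)n/2^j\big)=\mathcal O(n)$.

For integral data, every number to be sorted is an integer of absolute value $\mathcal O(nN)$, where $N$ bounds the weights, the $u_e$ and $B$. On a word RAM, $m$ integers can be sorted in $\mathcal O(m\log\log m)$ time [11], or in expected time $\mathcal O(m\sqrt{\log\log m})$ [12]. If $N=n^{\mathcal O(1)}$, radix sort with base $\lceil\sqrt n\rceil$ takes $\mathcal O(m+\sqrt n)$ time. Together with Lemma 3.2 we obtain the first main result.

**Theorem 4.4.** *For unit costs and nonnegative weights, Algorithm 1 solves the problem in $\mathcal O(n)$ time plus the time for sorting $\mathcal O(\log n)$ lists of total length $\mathcal O(n)$.*

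*Suppose that all data are integers fitting into a word of a word RAM with word length at least $\log n$. Then the running time is $\mathcal O(n\log\log n)$, or $\mathcal O(n\sqrt{\log\log n})$ in expectation with randomized sorting. It is $\mathcal O(n)$ if the weights, the bounds and the budget are at most a fixed polynomial in $n$.*

## 5 An $\mathcal O(n\log n)$ Algorithm for Weights of Arbitrary Sign

Now the weights are arbitrary reals and $c_1=\dots=c_r$. After scaling, this common value is $1$. We shall solve each $LP(k)$ in $\mathcal O(\log n)$ time.

A *weighted list* is a sorted sequence of $\mathcal O(n)$ elements, each with a key and a nonnegative mass, stored in a binary search tree of height $\mathcal O(\log n)$. During a descent from the root, the key and mass of the visited element and the total mass of its predecessors must be available in constant time. The next lemma is a weighted form of selection in several sorted lists [9].

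**Lemma 5.1.** *Order the elements of three weighted lists by key, breaking ties by list number and keeping the order within each list. Let $T>0$ be at most the total mass. The first element $z$ at which the cumulative mass reaches $T$ can be found in $\mathcal O(\log n)$ time.*

*Proof.* We keep one subtree of each tree. We update $T$ so that $z$ remains the first element of the union of these subtrees at which the cumulative mass reaches $T$. The mass of the left subtree of a current root equals the mass of its predecessors minus the mass already discarded from the left of its list.

Suppose at least two subtrees are nonempty, and let $z'$ and $z''$ be the first and last of their roots. Let $X$ be the mass of $z'$ plus the masses of the left subtrees of all the roots. Every remaining element up to $z'$ is counted in $X$, and every element counted in $X$ precedes $z''$.

If $X<T$, then $z$ comes after $z'$. We discard $z'$ and its left subtree and subtract their mass from $T$. If $X\ge T$, then $z$ precedes $z''$, and we discard $z''$ and its right subtree. Each step replaces a root by one of its children. Once a single subtree remains, an ordinary descent finds $z$. □

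For fixed $k$ we form three groups of items, each item having a profit and a capacity.

- Group 1 consists of the edges $i<k$, with profits $S_k-S_i$ and capacities $u_i$.
- Group 2 consists of the edges $i>k$, with profits $S_i-S_k$ and capacities $u_i$.
- Group 3 consists of the outer edges, with profits $W_e/c_e$ and capacities $c_eu_e$. It also contains a slack item with profit $0$ and capacity $B$.

Let $G_\nu(\alpha)$ be the largest profit obtainable by spending exactly $\alpha$ in group $\nu$. It is attained by filling the items in order of nonincreasing profit. Hence $G_\nu$ is concave and piecewise linear between $0$ and the total capacity of the group. The program $LP(k)$ becomes
$$
\max\ G_1(\alpha)+G_2(\beta)+G_3(\gamma)\quad\text{s.t.}\quad\alpha+\beta+\gamma=B,\quad|\alpha-\beta-D_k|\le l_k.\tag{6}
$$

We store each group in a balanced search tree ordered by nonincreasing profit, with pointers between neighbouring items. The relative order of two items within a group does not depend on $k$. So passing from $k$ to $k+1$ needs one insertion and one deletion. The nodes store the subtree sums of the capacities and of the values $u_iS_i$ (in group 3, of capacity times profit). Then $G_\nu$ can be evaluated in $\mathcal O(\log n)$ time.

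First ignore the balance constraint. Apply Lemma 5.1 with the negated profits as keys, the capacities as masses and $T=B$. This finds the last item used by the greedy rule. One more descent in each tree gives an optimal triple $(\alpha,\beta,\gamma)$. If this triple satisfies the balance constraint, it solves (6).

Otherwise, let $\delta\in\{D_k-l_k,D_k+l_k\}$ be the violated bound. The segment from our triple to any feasible point of (6) contains a feasible point with $\alpha-\beta=\delta$. By concavity, that point is at least as good as the feasible endpoint. It therefore suffices to maximize
$$\Psi(\alpha)=G_1(\alpha)+G_2(\alpha-\delta)+G_3(B+\delta-2\alpha)$$
over the interval $I$ on which all three terms are defined. If $I$ is empty, then $LP(k)$ is infeasible. If $I$ is a single point, we are done.

In the remaining case all groups are nonempty. Extend each $G_\nu$ linearly to $\mathbb R$, using its first and last profit as slopes. Consider two consecutive items of a group with profits $\pi\ge\pi'$, and let $P$ be the total capacity up to and including the first of them. This pair produces a breakpoint of $\Psi$ as follows.

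| Group | Position of the breakpoint | Decrease of the slope of $\Psi$ |
|---|---|---|
| 1 | $P$ | $\pi-\pi'$ |
| 2 | $P+\delta$ | $\pi-\pi'$ |
| 3 | $(B+\delta-P)/2$ | $2(\pi-\pi')$ |

Use the positions as keys and the decreases as masses, giving mass zero to the last item of each group. Sums of consecutive masses telescope. Thus our trees represent three weighted lists, the third being read backwards.

Let $T$ be the slope of $\Psi$ to the left of all breakpoints. If $T\le0$, the left end of $I$ is optimal. If $T$ exceeds the total mass, the right end is optimal. Otherwise Lemma 5.1 gives a maximizer of $\Psi$ on $\mathbb R$, and the point of $I$ nearest to it is optimal.

Hence all $g_k$ are found in $\mathcal O(n\log n)$ time. For the best $k$ we recover $x$ by filling the three groups greedily. By Lemma 3.2, this proves the following theorem.

**Theorem 5.2.** *If all edges of the main path have the same cost coefficient, the problem can be solved deterministically in $\mathcal O(n\log n)$ time. The vertex weights may have arbitrary signs, and the outer edges may have arbitrary positive cost coefficients.*

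## 6 A Subquadratic Algorithm for Arbitrary Linear Costs

We now allow arbitrary weights and arbitrary $c_e>0$. Let $\kappa$ be the number of distinct values among $c_1,\dots,c_r$, and put $\mu=\min\{\kappa,n^{1/3}\}$. The notation $\tilde{\mathcal O}$ hides factors $\log^{\mathcal O(1)}n$.

We first find the indices $k$ for which $LP(k)$ is feasible. Let $X_k$ be the largest total reduction of the edges $i<k$ that the budget permits, and define $X'_k$ likewise for the edges $i>k$. Under the budget constraint and the bounds, the middle term of the balance constraint ranges exactly over $[-X_k',X_k]$. So $LP(k)$ is feasible if and only if this interval meets $[D_k-l_k,D_k+l_k]$. All $X_k$ and $X_k'$ are found in $\mathcal O(n\log n)$ time by the greedy rule, using balanced trees ordered by $c_i$ with subtree sums of $u_i$ and $c_iu_i$.

It remains to minimize $\Phi_k$ for each feasible $k$. Let $H_k$ be the multiset of lines in the $(t,\lambda)$-plane on which the arguments of the positive parts and of the absolute value in (5) vanish. A line *crosses* a convex set if the set has points strictly on both sides of it. If no line of $H_k$ crosses a convex set, then $\Phi_k$ is affine on its closure.

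A *cell* is a nonempty intersection of at most four open half-planes, or a nonempty open interval of a line. We access $\Phi_k$ through two operations.

- **Evaluate:** given a point, return the value of $\Phi_k$ and a subgradient there.
- **Sample:** given a cell, return a uniformly random line of $H_k$ crossing it, or report that there is none.

We use the following result of Matoušek [14]; see also the overview in [6]. A set of $m$ weighted points in the plane can be preprocessed in $\mathcal O(m^{4/3}\log^{\mathcal O(1)}m)$ time so that the total weight in a query triangle is found in $\mathcal O(m^{1/3}\log^{\mathcal O(1)}m)$ time. As usual, triangles may be unbounded, degenerate or relatively open.

**Lemma 6.1.** *After one preprocessing step of time $\tilde{\mathcal O}(n\mu)$, each operation takes $\tilde{\mathcal O}(\mu)$ time for every $k$.*

*Proof.* The first three terms of (5) and their two lines are handled directly. Arrange all other terms in one sequence:

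1. $u_i(S_i-t-c_i\lambda)^+$ for $i=1,\dots,r$;
2. the terms of the outer edges;
3. $u_i(t-S_i-c_i\lambda)^+$ for $i=1,\dots,r$.

The terms occurring in $\Phi_k$ form an interval of this sequence.

Represent a term $u(at+b-c\lambda)^+$ by the dual point $(a/c,b/c)$ with the vector weight $(1,ua,ub,uc)$. Build a balanced binary tree over the sequence, and store at each node a range searching structure for the dual points below it. An interval of the sequence is the disjoint union of the sets of $\mathcal O(\log n)$ nodes.

If $\kappa>n^{1/3}$, we use the structure of [14]. Otherwise, note that the dual points lie on at most $2\kappa+1$ vertical lines. Sorted arrays with prefix sums on these lines answer a triangle query in $\mathcal O(\kappa\log n)$ time. In both cases the preprocessing takes $\tilde{\mathcal O}(n\mu)$ time and a query takes $\tilde{\mathcal O}(\mu)$ time.

The terms whose argument is positive at a given point $(t,\lambda)$ are those whose dual points lie in an open half-plane. Summing their weights gives the value and a subgradient.

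The closure of a cell is generated by $\mathcal O(1)$ points and $\mathcal O(1)$ directions. An affine function takes a positive value on the cell if and only if it is positive at one of these points or increases along one of these directions. The same holds for negative values with the signs reversed. Hence the dual points of the crossing lines are those in a Boolean combination of $\mathcal O(1)$ half-planes, which splits into $\mathcal O(1)$ disjoint triangles. So we can count the crossing lines below any node. To sample, choose one of the $\mathcal O(\log n)$ nodes or one of the two special lines with probability proportional to its count. From a chosen node, descend to a leaf in the same manner. □

We minimize $\Phi_k$ by combining Megiddo's idea of locating an optimum relative to a line [15] with random sampling [7, 13].

**Lemma 6.2.** *Let $LP(k)$ be feasible and let $\ell$ be a line. With an expected number of $\mathcal O(\log n)$ operations, we can find a point $y\in\ell$ and a subgradient $p$ of $\Phi_k$ at $y$ that is orthogonal to $\ell$.*

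*Proof.* Let $d$ be a direction vector of $\ell$. We maintain an open interval of $\ell$, initially $\ell$ itself. If it has a left endpoint, we know a subgradient $p^-$ there with $p^-\cdot d<0$. If it has a right endpoint, we know a subgradient $p^+$ there with $p^+\cdot d>0$.

Sample a line crossing the interval, and compute a subgradient $p$ at the crossing point. If $p\cdot d=0$, we are done. Otherwise the point becomes the new left or right endpoint, according to the sign of $p\cdot d$. With probability at least $1/2$, the point lies in the middle half of the multiset of crossing points, and then at least a quarter of them are eliminated. After an expected number of $\mathcal O(\log n)$ steps, no line crosses the interval.

Now $\Phi_k$ is affine on the closed interval. A subgradient $p^0$ at an inner point is therefore a subgradient at all of its points. If $p^0\cdot d=0$, we are done. If $p^0\cdot d>0$, the interval has a left endpoint $y$, because $\Phi_k$ is bounded below. A suitable convex combination of $p^-$ and $p^0$ is then a subgradient at $y$ orthogonal to $d$. The case $p^0\cdot d<0$ is symmetric. □

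If $y$ is not a minimizer of $\Phi_k$, then every minimizer $z$ satisfies
$$p\cdot(z-y)\le\Phi_k(z)-\Phi_k(y)<0.$$
To *probe* a line means to apply Lemma 6.2, record $y$, and intersect the current region with $\{z:p\cdot(z-y)<0\}$. This set is an open side of $\ell$, or it is empty.

**Lemma 6.3.** *If $LP(k)$ is feasible, $g_k$ can be computed with an expected number of $\mathcal O(\log^2n)$ operations.*

*Proof.* Start with the whole plane. Probing preserves the following invariant: a recorded point is a minimizer, or all minimizers lie in the current open region. We stop as soon as the region is empty.

First probe $t=S_k$, which is the only vertical line of $H_k$. Then proceed in rounds, each starting with a cell $\tau$.

If no line of $H_k$ crosses $\tau$, we record any point of $\tau$ and stop. This is correct because $\Phi_k$ is affine on $\tau$, and hence constant on $\tau$ if this open set contains a minimizer.

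Otherwise, sample $s$ crossing lines independently, where $s$ is a sufficiently large constant, and probe them. The region is now an open convex polygon with $\mathcal O(1)$ sides. Probe the vertical lines through its vertices. If the resulting region $\tau'$ is nonempty, it is bounded by at most two vertical and two nonvertical lines. So it is a cell, and no sampled line crosses it.

By the proof of Lemma 6.1, the sets of nonvertical lines crossing a cell form a range space of bounded VC-dimension. The $\varepsilon$-net theorem [13] with $\varepsilon=1/2$ gives the following with probability at least $1/2$: every cell crossed by more than half of the lines crossing $\tau$ is crossed by a sampled line. In that event, at most half of these lines cross $\tau'$.

The expected number of rounds is therefore $\mathcal O(\log n)$, and each round makes $\mathcal O(1)$ probes. By the invariant and Lemma 3.4, the smallest value of $\Phi_k$ at a recorded point is $g_k$. □

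**Algorithm 2** (arbitrary weights and linear costs)

1. Determine the feasible programs $LP(k)$, and build the structure of Lemma 6.1.
2. Compute $g_k$ for each feasible $k$ by Lemma 6.3.
3. Choose $k$ minimizing $K_k-g_k$, and output an optimal solution of $LP(k)$.

A linear program with bounded variables and a fixed number of further constraints is solvable in linear time [18]. So Step 3 takes $\mathcal O(n)$ time. Lemmas 3.2, 6.1 and 6.3 now give the following result.

**Theorem 6.4.** *For vertex weights of arbitrary sign and arbitrary positive cost coefficients, Algorithm 2 always returns an optimal solution. Its expected running time is*
$$\mathcal O\big(n\min\{\kappa,n^{1/3}\}\log^{\mathcal O(1)}n\big),$$
*where $\kappa$ is the number of distinct cost coefficients on the main path. In particular, it is $\mathcal O(n^{4/3}\log^{\mathcal O(1)}n)$.*

## 7 An $\Omega(n\log n)$ Lower Bound

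Ben-Or [1] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N-m)$. Let $m\ge3$ and
$$Y=\{(s-\tfrac12)/m:s=1,\dots,m\}.$$
The set $Y^m$ has $m^m$ components, so deciding whether $y\in Y^m$ takes $\Omega(m\log m)$ steps. We reduce this task to the problem on a path. Inputs outside $[0,1]^m$ are rejected at once. Put $y_0=0$.

The instance has unit costs and budget $B=2m+2$. Its main path has $r=3m$ edges, and all vertices of the main path have weight $1$. Thus $W_i^k=|k-i|$. For $i=1,\dots,m$ put
$$l_i=u_i=2+y_{i-1}-y_i\in[1,3],\qquad u_{m+i}=0,\qquad l_{2m+i}=u_{2m+i}=2 .$$
The lengths $l_{m+1},\dots,l_{2m}$ will be chosen below.

At $v''$ we attach a further path with $m$ edges, each having length and bound $1/m$. Its inner vertices have weight $1/m$, and its last vertex has weight $m-1+1/(2m)$. Its $s$-th edge then has
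$$W_{(s)}=m-(s-\tfrac12)/m\in(m-1,m).$$
The whole graph is a path with $4m+1$ vertices and positive weights.

Spending $\eta\in[0,1]$ greedily on the outer edges gains
$$m\eta-\frac{\eta^2}2-\frac1{8m^2}+\frac12\operatorname{dist}(\eta,Y)^2 .\tag{7}$$
Indeed, (7) is continuous, vanishes at $0$, and has slope $W_{(s)}$ on $[(s-1)/m,s/m]$.

Let $k=m+j$ with $1\le j\le m$. The edges $1,\dots,j$ and $2m+j,\dots,3m$ have $W_i^k\ge m$. All other edges of the main path have $W_i^k\le m-1$. The bounds of the former edges sum to
$$(2j-y_j)+2(m-j+1)=B-y_j .$$
The greedy rule therefore reduces them fully and spends exactly $y_j$ on the outer edges. By (7),
$$\hat g_{m+j}=\Gamma_j+\tfrac12\operatorname{dist}(y_j,Y)^2,$$
where
$$\Gamma_j=mB+\sum_{i=1}^mu_i(j-i)^++2\sum_{i=1}^m(i-j)^+-\frac{y_j^2}2-\frac1{8m^2}.$$
For $1<j<m$ we have
$$\Gamma_{j-1}-2\Gamma_j+\Gamma_{j+1}=u_j+2+y_j^2-\tfrac12(y_{j-1}^2+y_{j+1}^2)\ge2 .$$
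Let $l_{m+j}$ be half of this second difference.

Up to an affine function of $j$, the value $K_{m+j}$ equals $\sum_{i=1}^ml_{m+i}|j-i|$. Its second difference at $j$ is therefore $2l_{m+j}$, and so $K_{m+j}-\Gamma_j$ is affine in $j$ on $\{1,\dots,m\}$. The two lengths not yet chosen contribute $l_{m+1}-l_{2m}$ to its slope. We choose them positive and such that the slope is zero.

Next we exclude the indices outside $\{m+1,\dots,2m\}$. At this point $K_k-\hat g_k\ge0$ for all $k$. Let $\Lambda$ be the current value of $K_{m+1}$, so that $K_{m+1}-\hat g_{m+1}\le\Lambda$. Increase both $l_{m+1}$ and $l_{2m}$ by $\Lambda$. No $\hat g_k$ changes. The value $K_k$ grows by $\Lambda(m-1)$ for $m+1\le k\le2m$, and by at least $\Lambda(m+1)$ for all other $k$. Hence $\min_k(K_k-\hat g_k)$ is attained in $\{m+1,\dots,2m\}$.

Let $Z=K_{m+1}-\Gamma_1$ in the final instance. Lemma 3.2 gives
$$F^*=Z-\tfrac12\max_{1\le j\le m}\operatorname{dist}(y_j,Y)^2 .$$
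Thus $F^*\ge Z$ if and only if $y\in Y^m$.

The instance and the number $Z$ are computed from $y$ in $\mathcal O(m)$ steps using prefix sums. The value of a given solution is also computed in $\mathcal O(m)$ steps. Finally, identifying $v'$ with $v''$ gives a reverse 1-median instance with one cycle and the same objective function. We have proved the following theorem.

**Theorem 7.1.** *In the algebraic computation tree model, finding the optimal value or an optimal solution of the reverse 2-median problem on paths with at most $n$ vertices requires $\Omega(n\log n)$ steps in the worst case. This holds even for unit costs and positive weights. The same bound holds for the reverse 1-median problem on cacti with one cycle.*

## 8 Conclusion

When the edges of the main path have equal costs, both problems have complexity $\Theta(n\log n)$ in the algebraic computation tree model, whether or not negative weights are allowed. For unit costs and nonnegative weights, integer sorting gives faster algorithms on a word RAM, to which the lower bound does not apply. For arbitrary linear costs, the quadratic bound of [5] drops to an expected running time of $\tilde{\mathcal O}(n^{4/3})$.

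The exponent $4/3$ comes from range searching, and we have no matching lower bound. It remains open whether arbitrary linear costs can be handled in nearly linear time. Other natural questions concern more than two facilities, cacti with several cycles, and edges that may also be lengthened.

## References

[1] M. Ben-Or, Lower bounds for algebraic computation trees, Proc. 15th ACM Symposium on Theory of Computing (1983), 80–86.

[2] O. Berman, D.I. Ingco, and A. Odoni, Improving the location of minisum facilities through network modification, Ann. Oper. Res. 40 (1992), 1–16.

[3] R.E. Burkard, E. Çela, and H. Dollani, 2-medians in trees with pos/neg weights, Discrete Appl. Math. 105 (2000), 51–71.

[4] R.E. Burkard, E. Gassner, and J. Hatzl, A linear time algorithm for the reverse 1-median problem on a cycle, Networks 48 (2006), 16–23.

[5] R.E. Burkard, E. Gassner, and J. Hatzl, Reverse 2-median problem on trees, Report 2006-15, Graz University of Technology, 2006. Journal version: Discrete Appl. Math. 156 (2008), 1963–1976. Statement numbers refer to the report.

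[6] T.M. Chan and D.W. Zheng, Simplex range searching revisited: how to shave logs in multi-level data structures, arXiv:2210.10172 (2022).

[7] K.L. Clarkson, New applications of random sampling in computational geometry, Discrete Comput. Geom. 2 (1987), 195–222.

[8] I. Espejo and A. Marín, Upgrading the network in discrete location problems with customers satisfaction, preprint, Optimization Online (2023).

[9] G.N. Frederickson and D.B. Johnson, The complexity of selection and ranking in X+Y and matrices with sorted columns, J. Comput. System Sci. 24 (1982), 197–208.

[10] G.N. Frederickson and D.B. Johnson, Generalized selection and ranking: sorted matrices, SIAM J. Comput. 13 (1984), 14–30.

[11] Y. Han, Deterministic sorting in $O(n\log\log n)$ time and linear space, J. Algorithms 50 (2004), 96–105.

[12] Y. Han and M. Thorup, Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space, Proc. 43rd IEEE Symposium on Foundations of Computer Science (2002), 135–144.

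[13] D. Haussler and E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987), 127–151.

[14] J. Matoušek, Range searching with efficient hierarchical cuttings, Discrete Comput. Geom. 10 (1993), 157–182.

[15] N. Megiddo, Linear programming in linear time when the dimension is fixed, J. ACM 31 (1984), 114–127.

[16] S. Salazar, A. Duarte, M.G.C. Resende, and J.M. Colmenar, Metaheuristic algorithms for the induced p-median problem with upgrades, arXiv:2602.16170 (2026).

[17] Q. Wang and Y. Bai, An efficient algorithm for reverse 2-median problem on a cycle, J. Networks 5 (2010), 1169–1176.

[18] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, Inform. Process. Lett. 18 (1984), 123–128.
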